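# Exact binary quadratic optimization and clustering without low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an iteration that alternates a matrix product with a rounding step, and adds Gaussian noise that is halved at every step. For three classes of nonconvex problems, we prove that it reaches an *exact global* optimum from any start with inverse polynomial probability. Restarting gives randomized algorithms, in real arithmetic, with the following guarantees.

1. A convex quadratic with Hessian $K$ is maximized over $\{\pm1\}^n$ in time $(n\Lambda)^{O(D)}$. Here $\Lambda^2$ is the ratio of the largest to the smallest diagonal entry, and $D$ is the largest trace-to-norm ratio of a diagonal rescaling of $K$. The number $D$ is at most the rank, and can be constant at full rank.
2. In any dimension, $k$-means is solved in time $n^{O(k^2\kappa^2)}\log(2\Phi)$, if the optimal centers are distinct and each optimal cluster has radius at most $\kappa\ge1$ times the distance from its center to any other. Here $\Phi$ is the spread of the data. No gap between clusters is assumed.
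3. In any dimension, MAX-CUT with squared Euclidean distances between distinct points of doubling dimension $d$ is solved in time $(n\Phi)^{2^{O(d)}}$.

Under the randomized exponential time hypothesis, the exponents $D$ and $\kappa^2$ are optimal up to a logarithmic factor.

## 1 INTRODUCTION

Graph partitioning and clustering often lead to the problem

$$\text{maximize}\quad F(x)=\tfrac12\|Vx\|^2+h^Tx\qquad\text{subject to}\quad x\in\mathcal X,\tag{1}$$

where $\mathcal X$ is a finite set over which linear functions are easy to maximize. In particular, minimizing $x^TCx$ over $\{\pm1\}^n$ has this form, with $V^TV=\operatorname{Diag}(\lambda)-2C$ for large enough $\lambda$. Thus (1) is NP-hard.

Sun, Sun and Dai [SSD18] apply ADMM to the binary problem. Their convergence results concern stationary points, while their experiments suggest that cheap alternating steps on a geometric schedule often come close to the global optimum. We ask when an iteration of this kind can be guaranteed to find that optimum exactly.

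### 1.1 Notation

Throughout, $n\ge2$, $a_+=\max(a,0)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The *spread* $\Phi$ of a point set is its diameter divided by its smallest nonzero distance. The set has *doubling dimension* at most $d\ge1$ if the points in any ball can be covered by $2^d$ balls of half the radius, all centers being points of the set. Running times count real arithmetic operations, comparisons, square roots and Gaussian samples. Point sets are given by their Gram matrix, so we may place them in $\mathbb R^n$.

### 1.2 Low-rank quadratic programs

When $K=V^TV$ has rank $r$, problem (1) on the cube is solved in time $n^{O(r)}$ by listing the vertices of a zonotope [AFLS01, FFL05]. Other feasible sets are treated in [OR04]. These methods need the rank to be exactly small. Replacing a matrix by a low-rank approximation gives only an approximate optimum, as in [FK99].

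Theorem 2.5 replaces the rank by a robust quantity. For example, one may add to a rank-$r$ Hessian an *arbitrary* positive semidefinite matrix with a comparable diagonal. The exact optimum is then still found in randomized time $n^{O(r)}$, provided the diagonal entries have polynomially bounded ratio.

### 1.3 Clustering

The $k$-means problem in $\mathbb R^r$ can be solved in time $n^{O(kr)}$ [IKI94], and recent exact algorithms also exploit low ambient dimension [EK26, BL26]. In unrestricted dimension it is NP-hard for $k=2$ [ADHP09]. Conditions that keep the optimal centers apart are known to give approximation schemes [ORSS06, ABS10]. The polynomial-time exact algorithms that we know in high dimension assume more: stability or proximity conditions that keep every point away from the cluster boundaries [AMM17, DVW17, DLS19].

Theorem 3.2 needs no such margin. For fixed $k$, it is enough that the distances between optimal centers are an arbitrarily small constant fraction of the cluster radii.

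### 1.4 MAX-CUT

The segmentation experiments of [SSD18] use MAX-CUT with weights $\|f_i-f_j\|^2$ between feature vectors. This problem is polynomial in fixed ambient dimension [IKI94, Sch00], is NP-hard in general [AKP14], and has an approximation scheme [FKKV05]. Exact algorithms are also known for distances on a line [KLS13], and for dense or metric instances in which every vertex has a constant relative margin [BDLS13]. Theorem 4.1 replaces ambient dimension by doubling dimension, for features of polynomial spread.

### 1.5 Alternating methods for nonconvex optimization

In the vector ADMM of [SSD18], eliminating the multiplier turns the rounding step into $y=\operatorname{sign}((\rho I-2C)x)$. Our method is not ADMM. It keeps a step of this form, and puts the geometric schedule on added noise instead of on the penalty. Perturbing cluster centers by decreasing noise is an old heuristic [ZVG92].

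The analysis compares the iteration with an ideal process whose noise is centered at the optimum. Global optimality forces few variables to be nearly indifferent, since otherwise a group of them could move together and improve the objective. This makes the relative entropy between the two processes logarithmic in $n$, under our hypotheses.

Several ingredients have precedents. Stability is used to bound the number of nearly indifferent spins in statistical physics [MW15], and a single-point version for $k$-means appears in [TV10]. Shifting a Gaussian measure is the device behind the dual Sudakov inequality [LT91]. Localized Gaussian suprema are standard in least squares [Cha14].

## 2 VECTOR FORM

Let $V$ have $q$ rows. The method is the following.

> **Algorithm 1** Noisy alternation for (1)
>
> **Inputs:** $V$, $h$, any $x^0\in\mathcal X$, a noise level $\eta_0>0$, an integer $T$.
>
> **For** $t=0,\dots,T$:
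> 1. Draw $\xi^t\sim\mathcal N(0,I_q)$ and set $z^t=Vx^t+\eta_t\xi^t$.
> 2. Let $x^{t+1}$ maximize $(V^Tz^t+h)^Tx$ over $\mathcal X$, with a fixed rule for ties.
> 3. Set $\eta_{t+1}=\eta_t/2$.
>
> **Output:** $x^{T+1}$.

### 2.1 Solution for Subproblems

For $\mathcal X=\{\pm1\}^n$ and $K=V^TV$, one iteration is

$$x^{t+1}=\operatorname{sign}\big(Kx^t+h+\eta_tV^T\xi^t\big).$$

The noise inside the sign has covariance $\eta_t^2K$. A square factor $V$ is computed once.

### 2.2 Convergence Analysis

Fix any global maximizer $x^*$ of (1), and put $g=V^TVx^*+h$.

**Definition 2.1.** For $\xi\sim\mathcal N(0,I_q)$, the *loss* and the *noise* of $x\in\mathcal X$ are

$$\ell(x)=g^T(x^*-x),\qquad N(x)=\xi^TV(x-x^*).$$

Set

$$M(\eta)=\max_{x\in\mathcal X}\big(2\eta N(x)-\ell(x)\big)\ge0,\qquad B=\sum_{t=0}^T\frac{\mathbb E\,M(\eta_t)}{\eta_t^2}.$$

**Assumption 2.2.** The schedule satisfies $\eta_0\ge\|V(x^0-x^*)\|$, and $4q\eta_T^2\le\ell(x)$ for all $x\in\mathcal X\setminus\{x^*\}$.

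**Theorem 2.3.** *Under Assumption 2.2, Algorithm 1 outputs $x^*$ with probability at least $e^{-3-8B}$.*

**Proof:** See Appendix A. □

Each application below gives a schedule satisfying the assumption and then bounds $B$. On the cube, the bound uses one parameter of $K$.

**Definition 2.4.** For $K\succeq0$ with positive diagonal, the *scaled stable rank* is

$$D(K)=\max_{W\ne0\text{ diagonal}}\frac{\operatorname{Tr}(WKW)}{\|WKW\|}.$$

Thus $1\le D(K)\le\operatorname{rank}K$. It is the value of the semidefinite program (6).

**Theorem 2.5.** *Let $\mathcal X=\{\pm1\}^n$, let $K\succeq0$ have positive diagonal, and let $h$ be arbitrary. Put $D=D(K)$ and $\Lambda=\max_{i,j}\sqrt{K_{ii}/K_{jj}}$. Take*

$$q=n,\qquad\eta_0=2\sum_i\sqrt{K_{ii}},\qquad T=\lceil\log_2(3n^{3/2}\Lambda)\rceil.$$

*From any start, Algorithm 1 outputs each global maximizer with probability at least*

$$e^{-3}(en\Lambda)^{-403D}.$$

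*Hence the best of $(n\Lambda)^{O(D)}$ independent runs is optimal with probability at least $0.99$.*

**Proof:** See Appendix A. □

*Remark:* Different outputs are disjoint events, so there are at most $(n\Lambda)^{O(D)}$ global maximizers.

**Corollary 2.6.** *In the setting of Theorem 2.5, suppose that $\Lambda\le n^{O(1)}$. Then (1) is solved exactly in randomized time*

1. *$n^{O(cr)}$, if $K=K_0+E$ with $K_0,E\succeq0$, $\operatorname{rank}K_0=r$, and $K_{ii}\le c\,(K_0)_{ii}$ for all $i$;*
2. *$n^{O(1/\epsilon^2)}$, if $|K_{ij}|\ge\epsilon\sqrt{K_{ii}K_{jj}}$ for all $i,j$, whatever the signs.*

**Proof:** See Appendix A. □

## 3 ASSIGNMENT MATRIX FORM

The $k$-means problem asks for a partition of $p_1,\dots,p_n$ into $k\ge2$ nonempty clusters that minimizes the total squared distance to the cluster means. There are at most $n^k$ choices of cluster sizes $n_1,\dots,n_k$, and we try them all.

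For one choice, let $\mathcal X$ consist of the matrices $X\in\{0,1\}^{n\times k}$ with row sums $1$ and column sums $n_a$. Define the linear map

$$VX=\Big(n_a^{-1/2}\sum_iX_{ia}p_i\Big)_{a=1}^k\in\mathbb R^{nk}.$$

The cost of $X$ is $\sum_i\|p_i\|^2-\|VX\|^2$, so this is problem (1) with $h=0$.

### 3.1 Solution for Subproblems

Step 1 adds Gaussian noise of covariance $(\eta_t^2/n_a)I$ to the current mean of cluster $a$, giving a center $c_a$. Step 2 minimizes $\sum_{i,a}X_{ia}\|p_i-c_a\|^2$ over $\mathcal X$, which is an assignment problem. So Algorithm 1 becomes Lloyd's algorithm with fixed sizes and perturbed centers.

### 3.2 Convergence Analysis

**Assumption 3.1.** For a given $\kappa\ge1$, some optimal clustering $C_1,\dots,C_k$ has distinct means $\mu_a$ with

$$\|p_i-\mu_a\|\le\kappa\,\|\mu_a-\mu_b\|\qquad\text{for all }a\ne b,\ i\in C_a.$$

**Theorem 3.2.** *Under Assumption 3.1, run Algorithm 1 with $n_a=|C_a|$, with $\eta_0$ equal to $2\sqrt n$ times the diameter of the data, and with $T\ge c_0\log(n\kappa\Phi)$, where $c_0$ is an absolute constant. From any start, it outputs $C_1,\dots,C_k$ with probability at least $n^{-O(k^2\kappa^2)}$.*

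*Hence an optimal clustering is found with probability at least $0.99$ in time $n^{O(k^2\kappa^2)}\log(2\Phi)$.*

**Proof:** See Appendix B. □

*Remark:* The theorem covers kernel $k$-means. For any positive semidefinite kernel with unit diagonal, one can take $\kappa=2/\epsilon$ whenever the optimal means are $\epsilon$ apart in feature space.

## 4 GRAPH PROBLEMS

### 4.1 MAX-CUT

Let $f_1,\dots,f_n$ be distinct vectors and $A_{ij}=\|f_i-f_j\|^2$. A maximum cut minimizes $x^TAx$ over $\{\pm1\}^n$. On the slice $\mathcal X=\{x\in\{\pm1\}^n:\mathbf 1^Tx=s\}$,

$$-\tfrac14x^TAx=\tfrac12\Big\|\sum_ix_if_i\Big\|^2-\tfrac s2\sum_ix_i\|f_i\|^2.\tag{2}$$

This has the form (1), and step 2 is a sort. We try every $s$.

**Theorem 4.1.** *Suppose the $f_i$ have doubling dimension at most $d$ and spread $\Phi$. There is a schedule with $T=O(\log(n\Phi))$ such that Algorithm 1, run from any start on the slice containing a maximum cut, outputs that cut with probability at least $(n\Phi)^{-2^{O(d)}}$. Hence MAX-CUT is solved exactly in randomized time $(n\Phi)^{2^{O(d)}}$.*

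**Proof:** See Appendix C. □

*Remark:* The matrix $A$ may have full rank. For example, take distinct points $y_i$ of polynomial spread in a fixed dimension, with diameter $O(\sigma)$. The weights $1-\exp(-\|y_i-y_j\|^2/\sigma^2)$ are squared distances between Gaussian kernel features. The feature map distorts the distances $\|y_i-y_j\|/\sigma$ by a bounded factor, so the running time is polynomial.

### 4.2 Image segmentation

For an affinity matrix $A$, put $\operatorname{vol}(S)=\sum_{i\in S}\sum_jA_{ij}$. The normalized cut [SM00] of a nonempty proper subset $S$ is

$$\Big(\sum_{i\in S,\,j\notin S}A_{ij}\Big)\Big(\frac1{\operatorname{vol}(S)}+\frac1{\operatorname{vol}(S^c)}\Big).$$

When $A\succeq0$, this value never exceeds $1$.

**Corollary 4.2.** *Fix $\beta,\epsilon\in(0,1)$. Let $A\succeq0$ be a rational matrix with nonnegative entries, unit diagonal, and row sums at least $\beta n$. If the minimum normalized cut is at most $1-\epsilon$, it can be found exactly in randomized polynomial time.*

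**Proof:** See Appendix C. □

### 4.3 Limits

**Proposition 4.3.** *Assume the randomized exponential time hypothesis, and let $\varphi(s)=o(s/\log s)$ be nondecreasing. Up to factors polynomial in the input length, no randomized Turing machine solves the problem of Theorem 2.5 with $\Lambda=1$ in time $n^{\varphi(D)}$, or 2-means under Assumption 3.1 in time $n^{\varphi(\kappa^2)}$.*

**Proof:** See Appendix C. □

## 5 CONCLUSION

One noisy alternating iteration solves binary quadratic maximization, $k$-means and squared-distance MAX-CUT exactly, under conditions that allow unbounded rank and assume no margin. The constants in the exponents are large, and we make no claim about practical speed. Theorem 2.5 gives nothing useful for bounded-degree graphs, where $D$ is of order $n$. We leave open whether the dependence on $\Lambda$ in Theorem 2.5, and on $\Phi$ in Theorem 4.1, can be removed.

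## References

- [ABS10] P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. FOCS, 2010.
- [ADHP09] D. Aloise, A. Deshpande, P. Hansen, P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.*, 2009.
- [AFLS01] K. Allemand, K. Fukuda, T. Liebling, E. Steiner. A polynomial case of unconstrained zero-one quadratic optimization. *Math. Program.*, 2001.
- [AKP14] A. Ageev, A. Kel'manov, A. Pyatkin. Complexity of the weighted max-cut in Euclidean space. *J. Appl. Ind. Math.*, 2014.
- [AMM17] H. Angelidakis, K. Makarychev, Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC, 2017.
- [BDLS13] Y. Bilu, A. Daniely, N. Linial, M. Saks. On the practically interesting instances of MAXCUT. STACS, 2013.
- [BL26] The blessing of low dimensionality for $(k,z)$-clustering. arXiv:2612.27002.
- [Cha14] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
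- [DLS19] A. Deshpande, A. Louis, A. V. Singh. On Euclidean $k$-means clustering with $\alpha$-center proximity. AISTATS, 2019.
- [DVW17] A. Dutta, A. Vijayaraghavan, A. Wang. Clustering stable instances of Euclidean $k$-means. NeurIPS, 2017.
- [EK26] Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377.
- [FFL05] J.-A. Ferrez, K. Fukuda, T. Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. *European J. Oper. Res.*, 2005.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [FKKV05] W. Fernandez de la Vega, R. Kannan, M. Karpinski, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.
- [IKI94] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG, 1994.
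- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- [KLS13] M. Karpinski, A. Lingas, D. Sledneu. Optimal cuts and bisections on the real line in polynomial time. arXiv:1207.0933.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MW15] M. Müller, M. Wyart. Marginal stability in structural, spin, and electron glasses. *Annu. Rev. Condens. Matter Phys.*, 2015.
- [OR04] S. Onn, U. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.*, 2004.
- [ORSS06] R. Ostrovsky, Y. Rabani, L. Schulman, C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. FOCS, 2006.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- [Sch00] L. Schulman. Clustering for edge-cost minimization. STOC, 2000.
- [SM00] J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.
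- [SSD18] C. Sun, Y. Sun, R. Dai. ADMM for combinatorial graph problems. arXiv:1805.10678.
- [TV10] M. Telgarsky, A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. AISTATS, 2010.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [ZVG92] K. Zeger, J. Vaisey, A. Gersho. Globally optimal vector quantizer design by stochastic relaxation. *IEEE Trans. Signal Process.*, 1992.

## A Convergence analysis for vector form

Expanding $F(x^*)-F(x)\ge0$ gives

$$\tfrac12\|V(x-x^*)\|^2\le\ell(x)\qquad(x\in\mathcal X).\tag{3}$$

**Proof of Theorem 2.3:** Each $x^{t+1}$ is a fixed function of $z^t$. Let $\mathbb P$ be the law of $(z^0,\dots,z^T)$ under the algorithm. Let $\mathbb Q$ be the law under which the $z^t$ are independent, with $z^t\sim\mathcal N(Vx^*,\eta_t^2I)$.

Under $\mathbb Q$, write $z^t=Vx^*+\eta_t\xi$. Then $y=x^{t+1}$ maximizes $\eta_tN-\ell$, which vanishes at $x^*$. Hence $\ell(y)\le\eta_tN(y)$. This has two consequences.

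First,

$$\ell(y)\le2\eta_tN(y)-\ell(y)\le M(\eta_t).$$

Second, (3) gives $\ell(y)\le\eta_t\|\xi\|\sqrt{2\ell(y)}$, so $\mathbb E_{\mathbb Q}\,\ell(y)\le2q\eta_t^2$. By Markov's inequality and Assumption 2.2, the event $\mathcal E=\{x^{T+1}=x^*\}$ has $\mathbb Q(\mathcal E)\ge\frac12$.

Given the past, $z^t$ is Gaussian with covariance $\eta_t^2I$ under both laws. Its mean is $Vx^t$ under $\mathbb P$ and $Vx^*$ under $\mathbb Q$. The chain rule for relative entropy and (3) give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{t=0}^T\frac{\mathbb E_{\mathbb Q}\|V(x^t-x^*)\|^2}{2\eta_t^2}\le\frac12+\sum_{t=1}^T\frac{\mathbb E\,M(\eta_{t-1})}{\eta_t^2}\le\frac12+4B.$$

Data processing, applied to the indicator of $\mathcal E$, gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}-\ln2.$$

Therefore $\ln(1/\mathbb P(\mathcal E))\le1+8B+2\ln2\le3+8B$. □

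We will use an elementary bound twice. For real $a$ and $\gamma>0$,

$$\sum_t\frac{(2\eta_ta-\gamma)_+}{\eta_t^2}\le\frac{8a_+^2}\gamma.\tag{4}$$

Indeed, for $a>0$ only the terms with $1/\eta_t<2a/\gamma$ are nonzero. Each is at most $2a/\eta_t$, and these bounds form a geometric sequence of ratio $2$.

**Proof of Theorem 2.5:** Let $v_i$ be the columns of $V$. Put $a_i=\|v_i\|$ and $m_i=x_i^*g_i$. Flipping the coordinates in a set $S$ has loss $2\sum_Sm_i$, so (3) reads

$$\Big\|\sum_{i\in S}x_i^*v_i\Big\|^2\le\sum_{i\in S}m_i.\tag{5}$$

In particular $m_i\ge a_i^2$, so $\ell(x)\ge2\min_ia_i^2$ for $x\ne x^*$. The schedule has $\eta_T\le2\min_ia_i/(3\sqrt n)$, and Assumption 2.2 follows.

Flipping coordinate $i$ contributes the noise $N_i=-2x_i^*\xi^Tv_i$, with $\mathbb E(N_i)_+^2=2a_i^2$. Since $M(\eta)=\sum_i(2\eta N_i-2m_i)_+$, inequality (4) gives

$$B\le8\sum_i\frac{a_i^2}{m_i}.$$

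It remains to show that few $m_i$ are small. Substituting $w_i=W_{ii}^2$ in Definition 2.4 and applying semidefinite duality,

$$D=\max\Big\{\sum_iw_ia_i^2:\ w\ge0,\ \sum_iw_iv_iv_i^T\preceq I\Big\}=\min\big\{\operatorname{Tr}\Sigma:\ \Sigma\succeq0,\ v_i^T\Sigma v_i\ge a_i^2\ \forall i\big\}.\tag{6}$$

Both programs are strictly feasible, so an optimal $\Sigma$ exists. For $\theta\sim\mathcal N(0,\Sigma)$ we have

$$\mathbb E\|\theta\|\le\sqrt D,\qquad\mathbb E(x_i^*\theta^Tv_i)_+\ge a_i/\sqrt{2\pi}.$$

Order the indices so that $m_i/a_i$ is nondecreasing, and put $s_j=a_1+\dots+a_j$. For $S\subseteq\{1,\dots,j\}$, the right side of (5) is at most $s_jm_j/a_j$. Choose $S=\{i\le j:x_i^*\theta^Tv_i>0\}$. Cauchy–Schwarz gives

$$\frac{s_j}{\sqrt{2\pi}}\le\mathbb E\Big[\theta^T\sum_{i\in S}x_i^*v_i\Big]\le\sqrt D\,\sqrt{\frac{s_jm_j}{a_j}}.$$

Thus $a_j/m_j\le2\pi D/s_j$. Since $a_j/s_j\le\ln(s_j/s_{j-1})$ for $j\ge2$,

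$$B\le16\pi D\sum_j\frac{a_j}{s_j}\le16\pi D\,\big(1+\ln(n\Lambda)\big).$$

Theorem 2.3 and $128\pi<403$ finish the proof. □

**Proof of Corollary 2.6:** Let $H=WKW$. In the first case,

$$\operatorname{Tr}H\le c\operatorname{Tr}(WK_0W)\le cr\|WK_0W\|\le cr\|H\|,$$

so $D\le cr$. In the second, $\|H\|\operatorname{Tr}H\ge\|H\|_F^2\ge\epsilon^2(\operatorname{Tr}H)^2$, so $D\le\epsilon^{-2}$. □

## B Convergence analysis for matrix form

Let $X^*$ encode the clustering of Assumption 3.1, and write $\xi=(\xi_1,\dots,\xi_k)$. For $i\in C_a$ and $b\ne a$, put

$$\gamma_{ib}=\tfrac12\big(\|p_i-\mu_b\|^2-\|p_i-\mu_a\|^2\big),\qquad N_{ib}=\frac{\xi_b^T(p_i-\mu_b)}{\sqrt{n_b}}-\frac{\xi_a^T(p_i-\mu_a)}{\sqrt{n_a}}.$$

All row and column sums of $X-X^*$ vanish. Hence

$$\ell(X)=\sum_{i,a}(X^*_{ia}-X_{ia})\,\mu_a^Tp_i=\sum\gamma_{ib},\qquad N(X)=\sum N_{ib},$$

where the unindexed sums run over the points $i$ that $X$ moves, with $b$ their new cluster.

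Fix $a\ne b$. Put $\Delta=\|\mu_a-\mu_b\|$ and $\nu=\min(n_a,n_b)$. Let $\gamma_{(1)}\le\gamma_{(2)}\le\cdots$ be the values $\gamma_{ib}$ for $i\in C_a$, and let $N_{(j)}$ be the corresponding noises.

**Lemma B.1.** *For $1\le j\le\nu$, we have $\gamma_{(j)}\ge j\Delta^2/(16\nu)$.*

**Proof:** The clustering is optimal among clusterings of all sizes. Moving a proper subset $S\subset C_a$ to $C_b$ and recomputing both means therefore gives

$$2\sum_{i\in S}\gamma_{ib}\ge\frac{\|\sum_S(p_i-\mu_a)\|^2}{n_a-|S|}+\frac{\|\sum_S(p_i-\mu_b)\|^2}{n_b+|S|}.\tag{7}$$

Singletons show that $\gamma_{ib}\ge0$ when $n_a\ge2$. When $n_a=1$, we have $\gamma_{ib}=\Delta^2/2$.

We may assume $\gamma_{(j)}<\Delta^2/16$. Let $S$ be the first $j$ points, and put $u=(\mu_b-\mu_a)/\Delta$. For $i\in S$,

$$u^T(p_i-\mu_a)=\frac\Delta2-\frac{\gamma_{ib}}\Delta\ge\frac{7\Delta}{16},\qquad u^T(\mu_b-p_i)=\frac\Delta2+\frac{\gamma_{ib}}\Delta\ge\frac\Delta2.$$

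The vectors $p_i-\mu_a$ sum to zero over $C_a$, so $S\ne C_a$. Now (7) and $j\le n_b$ give

$$2j\gamma_{(j)}\ge j^2\Delta^2\Big(\frac{49}{256\,n_a}+\frac1{8n_b}\Big)\ge\frac{j^2\Delta^2}{8\nu}.\qquad\square$$

**Proof of Theorem 3.2:** We first check the schedule. Translating the data does not change $V(X-X^*)$. After a translation that makes $p_1=0$, we have $\|VX\|^2\le\sum_i\|p_i\|^2\le\eta_0^2/4$. This gives the first part of Assumption 2.2.

By Lemma B.1, each point is strictly closer to its own mean than to any other, so points in different clusters are distinct. A point of $C_a$ and a point of $C_b$ are at most $3\kappa\Delta$ apart. If $d_0$ is the smallest nonzero distance, then $\Delta\ge d_0/(3\kappa)$, and

$$\ell(X)\ge\frac{d_0^2}{144\kappa^2n}\qquad(X\ne X^*).$$

Since $q=nk\le n^2$, the second part holds for a large enough $c_0$.

Next we bound $B$. For the pair $(a,b)$, each $N_{ib}$ is a centered Gaussian with variance at most

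$$\frac{(\kappa+1)^2\Delta^2}{n_b}+\frac{\kappa^2\Delta^2}{n_a}\le\sigma^2:=\frac{5\kappa^2\Delta^2}\nu.$$

Let $N_{\max}=\max_{i\in C_a}|N_{ib}|$. Since $\mathbb E\exp(N_{ib}^2/4\sigma^2)\le\sqrt2$, Jensen's inequality gives $\mathbb EN_{\max}^2\le4\sigma^2\ln(2n)$.

Any $X\in\mathcal X$ moves at most $\nu$ points from cluster $a$ to cluster $b$. Also $\gamma_{(j)}\ge\Delta^2/16$ for $j\ge\nu$. The contribution of this pair to $M(\eta)$ is therefore at most

$$\sum_{j\le\nu}\big(2\eta N_{(j)}-\gamma_{(j)}\big)_++\nu\big(2\eta N_{\max}-\Delta^2/16\big)_+.$$

By (4) and Lemma B.1, its contribution to $B$ is at most

$$\frac{128\,\nu\sigma^2}{\Delta^2}\Big(\sum_{j\le\nu}\frac1j+4\ln(2n)\Big)=O(\kappa^2\log n).$$

Summing over pairs gives $B=O(k^2\kappa^2\log n)$, and Theorem 2.3 applies. □

## C Analysis for graph problems

Let $x^*$ be a maximum cut in the setting of Section 4.1, and put $m_i=-x_i^*(Ax^*)_i$. Since $A$ has zero diagonal, $x^TAx$ is affine in each coordinate. Thus $x^*$ minimizes it over the whole box $[-1,1]^n$, and $m_i\ge0$.

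If $u,v\in[0,1]^n$ are supported on the positive and negative sides of the cut, comparing $x^*$ with $x^*-2(u-v)$ gives

$$2u^TAv-u^TAu-v^TAv\le m^T(u+v).\tag{8}$$

**Lemma C.1.** *Let $u,v\in[0,1]^n$ be supported on opposite sides. Suppose $u$ has total mass $w>0$ and is supported within distance $\rho$ of a point $c$, and $v$ has mass at most $w/4$. Then*

$$\sum_iv_i\|f_i-c\|^2\le4w\rho^2+\frac{m^T(u+v)}w.$$

**Proof:** Let $Y$ be the left side. For any $y\ge0$, we have $y^TAy\le2(\mathbf 1^Ty)\sum_iy_i\|f_i-c\|^2$. Hence $u^TAu\le2w^2\rho^2$ and $v^TAv\le wY/2$.

If $u_i>0$, the triangle inequality gives $A_{ij}\ge\frac34\|f_j-c\|^2-3\rho^2$. Hence $2u^TAv\ge\frac32wY-\frac32w^2\rho^2$. Substitute these three bounds in (8). □

A point $x$ of the slice containing $x^*$ is obtained by flipping a set $S$ with equally many points on each side. Call such a set a *swap*. For $e=x-x^*$ we have $\mathbf 1^Te=0$, so $e^TAe=-2\|Ve\|^2$. By (2), for any point $c$,

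$$\ell(x)=F(x^*)-F(x)+\tfrac12\|Ve\|^2=\sum_{i\in S}m_i,\qquad N(x)=-2\sum_{i\in S}x_i^*\,\xi^T(f_i-c).\tag{9}$$

For $L>0$, define $G(L)=\max\{N(x):x\in\mathcal X,\ \ell(x)\le L\}\ge0$.

**Lemma C.2.** *There is $\delta=2^{O(d)}$ such that $\mathbb E\,G(L)^4\le\delta^2L^2$ for all $L>0$.*

**Proof:** Take a largest swap of loss at most $L$. If it is empty, then $G(L)=0$. Otherwise write it as $P\cup Q$, with $j$ points on each side. Put $J=8^d$ and $r=J\sqrt L/j$.

*Step 1: half of one side lies in a small ball.* Let $\rho$ be the smallest radius of a ball, centered at a data point, that contains at least half of $P$ or at least half of $Q$. By symmetry, suppose it contains half of $P$, and let $c$ be its center. We claim that $\rho^2\le22r^2$.

Suppose $\rho>0$. By doubling, some ball of radius $\rho/8$ about a data point $c'$ contains at least $w=j/(2J)$ points of $P$. By minimality of $\rho$, more than half of $Q$ is at distance at least $\rho$ from $c'$. Put mass $w$ on the former points and mass $w/4$ on the latter. Lemma C.1 gives

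$$\frac{w\rho^2}4\le\frac{w\rho^2}{16}+\frac Lw,$$

which proves the claim.

*Step 2: every swap of loss at most $L$ stays near $c$.* Let $S$ be such a swap. It has at most $j$ points on each side. Let $S_P$ and $S_Q$ be its parts on the sides of $P$ and $Q$, and put $t_i=\|f_i-c\|$.

Apply Lemma C.1 with mass $j/2$ on the points of $P$ within $\rho$ of $c$, and with $v=\frac18\mathbf 1_{S_Q}$. This gives

$$\tfrac18\sum_{i\in S_Q}t_i^2\le2j\rho^2+\frac{4L}j\le48jr^2.$$

Taking $S=P\cup Q$ shows that at least half of $Q$ lies within $\sqrt{768}\,r$ of $c$. Apply the lemma again, with mass $j/2$ on those points and $v=\frac18\mathbf 1_{S_P}$. Altogether,

$$\sum_{i\in S}t_i^2=O(jr^2).$$

*Step 3: the noise near $c$ is small.* Set

$$\Omega=\max_i\frac{|\xi^T(f_i-c)|}{r+t_i^2/r}.$$

By (9) and Step 2, $G(L)\le O(jr)\,\Omega=O(J\sqrt L)\,\Omega$.

We use Dudley's inequality [Ver18, Theorem 8.1.6]. For a finite set $U$ with covering numbers $\mathrm{cov}(U,\epsilon)$, and any $\tau\ge0$, with probability at least $1-2e^{-\tau^2}$,

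$$\max_{f,f'\in U}|\xi^T(f-f')|\le O(1)\Big(\int_0^\infty\sqrt{\ln\mathrm{cov}(U,\epsilon)}\,d\epsilon+\tau\operatorname{diam}U\Big).$$

The data points within $R$ of $c$ have covering numbers at most $(4R/\epsilon)^d$ for $\epsilon\le R$. So $\max_{t_i\le R}|\xi^T(f_i-c)|$ has $L^4$ norm $O(\sqrt d\,R)$.

Use this with $R=2^lr$ for $l=0,1,\dots$. On the shell $2^{l-1}r<t_i\le2^lr$, the denominator in $\Omega$ is at least $4^{l-1}r$. Summing over the innermost ball and the shells shows that $\Omega$ has $L^4$ norm $O(\sqrt d)$. Thus $\delta=O(dJ^2)$ works. □

**Proof of Theorem 4.1:** Take $\eta_0$ to be $2n$ times the diameter. By (8), $m_i+m_j\ge2A_{ij}$ for $i,j$ on opposite sides. Every nonempty swap therefore has loss at least twice the smallest squared distance. So Assumption 2.2 holds with $T=O(\log(n\Phi))$.

Given $\eta$, put $L_l=2^l\delta\eta^2$. Grouping the points of $\mathcal X$ by their loss gives

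$$M(\eta)\le2\eta\,G(L_0)+\sum_{l\ge0}\big(2\eta\,G(2L_l)-L_l\big)_+.$$

Use Lemma C.2 and the bound $(a-b)_+\le a^4/b^3$ for $a\ge0$, $b>0$:

$$\mathbb E\,M(\eta)\le2\delta\eta^2+\sum_{l\ge0}\frac{64\delta^2\eta^4}{L_l}=130\,\delta\eta^2.$$

Hence $B\le130\,\delta(T+1)$, and Theorem 2.3 applies. □

**Proof of Corollary 4.2:** Put $b=A\mathbf 1$ and $\omega=\mathbf 1^Tb\le n^2$. The normalized cut of a nonconstant $x\in\{\pm1\}^n$ equals

$$\frac{\omega-x^TAx}{\omega-(b^Tx)^2/\omega}.$$

For $0\le\theta\le1-\epsilon/2$, let $K_\theta=A-\theta bb^T/\omega$. Then $x^TK_\theta x>(1-\theta)\omega$ holds exactly when $x$ is nonconstant and has normalized cut below $\theta$. Write

$$K_\theta=(1-\theta)\,bb^T/\omega+\big(A-bb^T/\omega\big).$$

The second term is positive semidefinite by Cauchy–Schwarz. The first has rank one and diagonal at least $\epsilon\beta^2/2$, while $K_\theta$ has diagonal at most $1$. As in Corollary 2.6, both $D(K_\theta)$ and $\Lambda^2$ are at most $2/(\epsilon\beta^2)$.

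Theorem 2.5 therefore decides in polynomial time whether a cut of value below $\theta$ exists, and finds one if so. Distinct cut values differ by at least $2^{-\mathrm{poly}(\text{input length})}$. Bisection on $\theta$ thus finds the minimum after polynomially many tests. Repeating each test makes the total failure probability at most $0.01$. □

**Proof of Proposition 4.3:** Under the hypothesis, there is a constant $d_1$ such that MAX-CUT on $n$-vertex graphs of degree at most $d_1$ has no randomized $2^{o(n)}$ algorithm. This follows from sparsification [IPZ01] and the linear-size reductions of [PY91].

For such a graph with adjacency matrix $A$, put $K=I-A/(10d_1)$. It has unit diagonal, eigenvalues in $[0.9,1.1]$, and $D(K)\le n$. The binary maximizers of $x^TKx$ are the maximum cuts. Since $n^{\varphi(n)}=2^{o(n)}$, the first claim follows.

For the second, let $Z\in[n,1.1n]$ be the binary maximum, and consider the $2n$ points $\pm v_i$, where $K=V^TV$. Suppose the smaller cluster has $n-u$ points, with $0\le u<n$. Their sum is $Vz$ for some $z\in\{0,\pm1\}^n$ with at least $u$ zeros. The cost is $2n-\Gamma$, where

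$$\Gamma=\frac{2n\|Vz\|^2}{n^2-u^2}.$$

Filling a zero of $z$ with the better sign raises $\|Vz\|^2$ by at least $1$. Hence $\|Vz\|^2\le Z-u$. There are three cases.

- If $0<u<n/1.1$, then $uZ<n^2$, which gives $\Gamma<2Z/n$.
- If $u\ge n/1.1$, then $\|Vz\|^2\le1.1(n-u)$ gives $\Gamma\le2.2n/(n+u)<2\le2Z/n$.
- If $u=0$, then $\Gamma\le2Z/n$, with equality exactly when $z$ is a maximum cut.

So optimal clusterings encode maximum cuts. Their means are $2\sqrt Z/n\ge2/\sqrt n$ apart, and their radii are at most $2$. Assumption 3.1 holds with $\kappa^2=n$, and $(2n)^{\varphi(n)}=2^{o(n)}$. □
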